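# CUTTING CORNERS IN TEXAS HOLD 'EM: A SHORT PROOF OF THE RECOVERY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the error bound of Schnelle et al. for the Averaged Community Texas Hold 'Em algorithm. Suppose that $J$ sensors, all using one random measurement matrix, observe a sparse common signal plus sparse, pairwise orthogonal innovations of norm $\kappa$. Given order $K\log(N/K)$ community measurements and any stable decoder with sparse output, the bound says that every signal is recovered with error $\mathcal O(\kappa/\sqrt J)$ with high probability. The original proof calls on the restricted isometry theorem for random matrices. Our proof needs only an upper tail bound for a single vector and the convexity of the norm on a cube. For decoders whose stability is conditional on a restricted isometry, the same cubes supply that property from two-sided concentration.

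***Index Terms*—** Distributed compressive sensing, sparse recovery, lattice rounding

## 1. INTRODUCTION

Compressive sensing (CS) recovers a sparse vector from a small number of linear measurements [1]. *Distributed compressive sensing* (DCS) does the same for several related signals, each measured at its own sensor [2]. For signals that share a sparse common part, Schnelle, Laska, Hegde, Duarte, Davenport, and Baraniuk proposed the *Texas Hold 'Em* algorithm [3]. It decodes the common part from averaged measurements, subtracts it, and decodes what remains at each sensor. Their Theorem 3.1 shows that the error decays like $1/\sqrt J$ when the $J$ innovations are orthogonal and have equal norms.

The difficulty is that the error of the first decoding depends on the random matrix, and is then multiplied by that matrix. The proof in [3], the only one we know, handles this by quoting the restricted isometry property (RIP) from [4]. That result rests on two-sided concentration, a volumetric covering of the sphere, a bootstrap from the covering to the whole sphere, and a union bound over supports. The elementary RIP proof in [5] also uses volumetric coverings, and the analysis of a related algorithm in [6] again starts from the RIP.

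In this paper, we replace these steps with one observation. A $K$-sparse vector of length $\sqrt K$ lies in a lattice cube of diameter at most $\sqrt K$, and a convex function on a cube is largest at a corner. It is therefore enough to test the matrix on short integer vectors, and one binomial coefficient bounds their number. The complete argument is a few paragraphs long and gives explicit constants.

The ingredients have precedents. We use the decoder's guarantee twice, as in [3]. Passing to lattice points by convexity appears in the work of Feige and Ofek on random graphs [7], which builds on the method of Kahn and Szemerédi [8]. Mendelson, Pajor, and Tomczak-Jaegermann place the sparse vectors in the convex hull of a small set, which they build from coverings [5]. Klartag and Livshyts discretize the sphere by random rounding [9], and Livshyts uses lattice coverings of sparse vectors and counts lattice points through the $\ell_1$ ball [10]. Our contribution is to combine these devices into a direct proof of the theorem of [3].

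Section 2 fixes the assumptions. Section 3 recalls the algorithm, proves the bound, and treats decoders that require the RIP. Section 4 closes with some remarks.

## 2. BACKGROUND

### 2.1. Compressive sensing (CS)

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. As in [3], RECOVER$(A,y,k)$ stands for an arbitrary decoder that returns a $k$-sparse vector $\widehat\alpha$. A call to the decoder is *stable* with constant $C$ if, for $k$-sparse $\alpha$,

$$\|y-A\alpha\|_2\le\epsilon\quad\Longrightarrow\quad\|\widehat\alpha-\alpha\|_2\le C\epsilon. \tag{1}$$

This is assumption (3) of [3]. A decoder that takes $\epsilon$ as an input is to be given the noise bounds computed in our proof.

The random matrices of [3, 4] are those $m\times N$ matrices $B$ that satisfy, for each fixed $v$ and each $t\in(0,1)$,

$$\mathbb P\left(\left|\|Bv\|_2^2-\|v\|_2^2\right|>t\|v\|_2^2\right)\le 2e^{-c(t)m}, \tag{2}$$

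with $c(t)>0$. Independent $\mathcal N(0,1/m)$ entries and independent uniform $\pm1/\sqrt m$ entries are the standard examples [4, 11]. Our main proof uses only the weaker, one-sided bound

$$\mathbb P\left(\|Bv\|_2>2\|v\|_2\right)\le 2e^{-cm}. \tag{3}$$

For the two standard examples, (3) can be checked directly with $c=4/5$. If $\|v\|_2=1$, the coordinates $X_i$ of $\sqrt m\,Bv$ are independent and satisfy $\mathbb Ee^{aX_i}\le e^{a^2/2}$ for all real $a$. With $g$ an independent standard normal variable,

$$\mathbb Ee^{3X_i^2/8}=\mathbb Ee^{\sqrt3\,gX_i/2}\le\mathbb Ee^{3g^2/8}=2.$$

Markov's inequality then gives $\mathbb P(\sum_iX_i^2>4m)\le2^me^{-3m/2}\le e^{-4m/5}$.

### 2.2. Distributed compressive sensing (DCS)

We work in the sparse common and innovations model of [2]. Fix an orthonormal basis $\Psi$ of $\mathbb R^N$ and deterministic signals

$$x_j=z_c+z_j,\qquad z_c=\Psi\alpha_c,\qquad z_j=\Psi\alpha_j,\qquad j=1,\dots,J,$$

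where $\alpha_c$ is $K_c$-sparse and $\alpha_j$ is $K_j$-sparse. Put $K=2\max(K_c,K_1,\dots,K_J)$, and assume $1\le K\le N$. We write $\bar z=J^{-1}\sum_jz_j$ for the average innovation.

## 3. THE TEXAS HOLD 'EM BOUND

### 3.1. Averaged Community Texas Hold 'Em

Sensor $j$ records $y_j=\Phi x_j$, where the $M\times N$ matrix $\Phi$ is the same at every sensor. A fixed set of $M_c\le M$ rows produces the *community* measurements, which are averaged over the network. Let $\bar\Phi$ consist of these rows and let $\bar y$ be the average, so that

$$\bar y=\bar\Phi z_c+\bar\Phi\bar z. \tag{4}$$

We allow $\bar\Phi$ and $\bar y$ to be multiplied by a common scalar. For the standard examples, the factor $\sqrt{M/M_c}$ makes $\bar\Phi$ satisfy (2). The bound (3) holds with this factor or any smaller positive one, including $1$.

**Algorithm 1** (Averaged Community [3])

1. $\widehat\alpha_c\leftarrow$ RECOVER$(\bar\Phi\Psi,\bar y,K_c)$
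2. $\widetilde y_j\leftarrow y_j-\Phi\Psi\widehat\alpha_c$
3. $\widehat\alpha_j\leftarrow$ RECOVER$(\Phi\Psi,\widetilde y_j,K_j)$
4. $\widehat x_j\leftarrow\Psi(\widehat\alpha_c+\widehat\alpha_j)$

### 3.2. Performance bound

The following is Theorem 3.1 of [3] with its constants made explicit. Logarithms are natural.

**Theorem 3.1.** *Suppose that $\Phi$ and $\bar\Phi$ satisfy (3), with $m=M$ and $m=M_c$ respectively, and that*

$$M_c\ge(8/c)\,K\log(5N/K).$$

*Suppose also that the $z_j$ are pairwise orthogonal and have norm $\kappa$. Then, with probability at least $1-2e^{-cM_c/2}$, any run of Algorithm 1 whose decoder calls satisfy (1) achieves*

$$\|\widehat x_j-x_j\|_2\le 2C(1+4C)\,\frac{\kappa}{\sqrt J}\qquad\text{for all } j.$$

*Proof.* Let $Q=\{q\in\mathbb Z^N:\|q\|_2\le2\sqrt K\}$. Each $q\in Q$ has $\|q\|_1\le\|q\|_2^2\le4K$, so it is a sum of exactly $4K$ vectors chosen, with repetition, from $\{0,\pm e_1,\dots,\pm e_N\}$. Since $\binom nk\le(en/k)^k$ and $K\le N$,

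$$|Q|\le\binom{2N+4K}{4K}\le(5N/K)^{4K}. \tag{5}$$

Apply (3) to $\bar z$, whose norm is $\kappa/\sqrt J$ by orthogonality, and to $\Psi q$ for each nonzero $q\in Q$. Except with probability at most $2|Q|e^{-cM_c}\le2e^{-cM_c/2}$, we obtain

$$\|\bar\Phi\bar z\|_2\le\eta:=2\kappa/\sqrt J\qquad\text{and}\qquad\|\Phi\Psi q\|_2\le4\sqrt K\quad(q\in Q). \tag{6}$$

Assume (6) from now on.

Let $u$ be $K$-sparse with $\|u\|_2=\sqrt K$. It lies in the cube $\prod_i[\lfloor u_i\rfloor,\lceil u_i\rceil]$, which has dimension at most $K$ and hence diameter at most $\sqrt K$. Thus all corners of this cube belong to $Q$. Since $u$ is a convex combination of the corners, (6) gives $\|\Phi\Psi u\|_2\le4\sqrt K$. By scaling,

$$\|\Phi\Psi h\|_2\le4\|h\|_2\qquad\text{for every $K$-sparse } h. \tag{7}$$

Take $h=\alpha_c-\widehat\alpha_c$, which is $K$-sparse. By (4) and (6), the first decoder call sees noise of norm at most $\eta$, so $\|h\|_2\le C\eta$. By (7), the second call sees $\widetilde y_j=\Phi\Psi\alpha_j+\Phi\Psi h$ with noise of norm at most $4C\eta$. Therefore

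$$\|\widehat x_j-x_j\|_2\le\|h\|_2+\|\widehat\alpha_j-\alpha_j\|_2\le C\eta+4C^2\eta.\qquad\square$$

For Gaussian or random sign entries, the hypothesis on $M_c$ reads $M_c\ge10K\log(5N/K)$.

### 3.3. Variations

Theorem 3.1 takes stability as a hypothesis, as does the proof in [3]. For a particular decoder, stability is usually deduced from the RIP. A matrix $A$ has the RIP of order $s$ with constant $\delta$ if $\left|\|Au\|_2^2-\|u\|_2^2\right|\le\delta\|u\|_2^2$ for all $s$-sparse $u$. The same corners yield this property, so this reading of the theorem does not require the RIP theorem of [4] either. We simply choose the corner at random, as in [9, 10].

**Proposition 3.2.** *Let $B$ satisfy (2), let $1\le s\le N$ be an integer, and let $t=2\delta/3$ with $0<\delta<1$. Then $B\Psi$ has the RIP of order $s$ with constant $\delta$, except with probability at most $2(5N/s)^{4s}e^{-c(t)m}$.*

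*Proof.* Define $Q$ with $s$ in place of $K$, and put $D(v)=\|B\Psi v\|_2^2-\|v\|_2^2$. By (2) and (5), outside an event of the stated probability we have $|D(q)|\le t\|q\|_2^2$ for all $q\in Q$. In particular, $|D(e_i)|\le t$. Fix such a $B$.

Let $u$ be $s$-sparse with $\|u\|_2^2=s$. Round its coordinates up or down independently, with probabilities chosen so that the resulting corner $q\in Q$ has mean $u$. The variances $\sigma_i^2$ of the coordinates have sum $V\le s/4$, and $\mathbb E\|q\|_2^2=s+V$. Because $D$ is a quadratic form,

$$\mathbb ED(q)=D(u)+\sum_i\sigma_i^2D(e_i).$$

Hence $|D(u)|\le t(s+V)+tV\le\tfrac32ts=\delta\|u\|_2^2$. The general case follows by scaling. $\square$

**Corollary 3.3.** *Fix an integer $b\ge1$ and $\delta\in(0,1)$. Suppose that RECOVER satisfies (1), for all $k\le K/2$, whenever its matrix has the RIP of order $s=\min(bK,N)$ with constant $\delta$. Let $\Phi$ and $\bar\Phi$ satisfy (2), put $c=c(2\delta/3)$, and assume $M_c\ge(8b/c)K\log(5N/K)$. If the $z_j$ are pairwise orthogonal with norm $\kappa$, then the error bound of Theorem 3.1 holds with probability at least $1-6e^{-cM_c/2}$.*

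*Proof.* Since $K\le s\le bK$, we have $4s\log(5N/s)\le cM_c/2$. By Proposition 3.2, each of $\Phi\Psi$ and $\bar\Phi\Psi$ fails the required RIP with probability at most $2e^{-cM_c/2}$. Also, (2) implies (3) with the same $c$, so Theorem 3.1 applies. Add the three failure probabilities. $\square$

For example, minimizing $\|\alpha\|_1$ subject to $\|y-A\alpha\|_2\le\epsilon$ satisfies (1), with $C$ depending only on $\delta$, when $A$ has the RIP of order $2k$ with $\delta<\sqrt2-1$ [12]. Keeping the $k$ largest entries of the minimizer makes the output sparse and at most doubles the error. This decoder is therefore covered with $b=1$.

## 4. DISCUSSION

The proof of Theorem 3.1 shows where each hypothesis is used. Orthogonality and equality of norms serve only to evaluate $\|\bar z\|_2$. For arbitrary fixed sparse innovations, the same proof gives

$$\|\widehat x_j-x_j\|_2\le2C(1+4C)\|\bar z\|_2.$$

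The cube is applied only to the error in the common component. Thus, when $K_c\ge1$, we may replace $K$ by $2K_c$ in Theorem 3.1, and the $K_j$ matter only through the stability of the second decoder call. Finally, the event (6) serves all sensors at once, so neither the number of measurements nor the failure probability depends on $J$.

Like the theorem of [3], these statements concern the Averaged Community algorithm. We make no claim about the Combined Community variant, in which the sensors use different community matrices.
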